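# Unit-Demand Capacitated Trees and Routes in Low-Dimensional Metrics: Exact Algorithms and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly the capacitated minimal spanning tree problem and the capacitated vehicle routing problem can be solved exactly when all $n$ customers have unit demand. Suppose the costs form a metric of Assouad dimension $d>1$ and polynomial spread. For every capacity $K$ we solve both problems in time $2^{\tilde O(\sigma)}$, where
$$\sigma=n^{1-1/d}+\min\{K^{1/d}n^{1-1/d},\ n/K\}=O\big(n^{1-1/(d+1)}\big).$$
For integer $d\ge2$ and $K=\Theta(n^\beta)$ with $0<\beta\le 1/d$, this exponent is optimal unless 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. Under that hypothesis, the worst capacity raises the exponent of the traveling salesman problem by exactly one dimension. In the plane, the exponent $2/3$ is then necessary even for costs within a factor $1+\varepsilon$ of Euclidean distances. For routing with exactly Euclidean costs and polynomial spread, we obtain the smaller exponent $11/17$.

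## 1 Introduction

The minimal spanning tree problem and the traveling salesman problem (TSP) are well understood on points in a low-dimensional space. The first is polynomial, and the second can be solved in time exponential in $n^{1-1/d}$ rather than in $n$. Much less is known once each subtree or route has a capacity.

Araque, Hall and Magnanti [1990] singled out two models as the simplest in which to study this difficulty. Both have a depot, $n$ identical customers and a capacity $K\le n$. The *tree problem* asks for a cheapest spanning tree in which every subtree off the depot has at most $K$ customers. The *routing problem* asks for a cheapest set of depot tours that serves all customers, at most $K$ per tour. Those authors observed that exact methods handled thousands of vertices without capacities and about fifty with them, and they developed facets common to both models. We ask how much of this gap is inherent.

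Write $c$ for the metric, $V$ for the customers, and $B(z,s)$ for the customers within distance $s$ of $z\in V$. The instance has (Assouad) *dimension* at most $d$ if, for $0<s\le R$, every ball of radius $R$ is covered by $O((R/s)^d)$ balls of radius $s$. We regard $d$ and the implied constant as fixed. Any metric within a constant factor of a norm on $\mathbb R^d$ qualifies.

The *spread* $\Delta$ is the ratio of the largest to the smallest distance between customers. We put $L=\log_2(2\Delta)$, so that $\log n=O(L)$, and let $\tilde O$ hide powers of $L$. Costs are added and compared in unit time. Define
$$\sigma=n^{1-1/d}+\min\{K^{1/d}n^{1-1/d},\ n/K\}.$$

**Theorem 1.1** *For metric costs of dimension at most $d$, where $d>1$, both problems can be solved deterministically in time $2^{\tilde O(\sigma)}$. In particular, time $2^{\tilde O(n^{1-1/(d+1)})}$ suffices for every $K$.*

Our lower bounds use the *Satisfiability Hypothesis* of Stearns and Hunt [1990]: for no $\delta>0$ can 3-SAT with $N$ clauses be solved in time $2^{O(N^{1-\delta})}$. This assumes less than the Exponential Time Hypothesis.

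**Theorem 1.2** *Assume the Satisfiability Hypothesis. Fix an integer $d\ge2$, $0<\beta\le1/d$ and $\delta>0$. Neither problem can be solved in time $2^{O(\sigma^{1-\delta})}$ on metric instances with $K=\Theta(n^\beta)$ and polynomial spread whose costs are within a constant factor of Euclidean distances in $\mathbb R^d$. For $\beta=1/(d+1)$, the factor can be $1+\varepsilon$ for any fixed $\varepsilon>0$.*

The case $K=n$ of Theorem 1.1 solves the TSP on these same metrics with exponent $1-1/d$. The increase to $1-1/(d+1)$ is therefore caused by the capacity. Our last theorem shows that, for routing in the plane, Theorem 1.2 does not extend to $\varepsilon=0$.

**Theorem 1.3** *Suppose the depot and the customers are distinct points of the Euclidean plane that together have polynomial spread. Then the routing problem can be solved in time $2^{\tilde O(n^{11/17})}$ for every $K$.*

Subexponential algorithms for the Euclidean TSP are due to Kann [1992], Hwang, Chang and Lee [1993], and Smith and Wormald [1998]. De Berg et al. [2018] reached time $2^{O(n^{1-1/d})}$ and sharpened a conditional lower bound of Marx and Sidiropoulos [2014] to match it. Sidiropoulos and Sridhar [2017] treated point sets of fractional dimension. Most of this work rests on a *packing property*: an optimal tour has only a bounded number of long edges in one place. That property fails under a capacity, and our main task is to find its correct replacement.

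Theoretical work on the capacitated problems has concentrated on approximation. It runs from tour partitioning [Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1988] to approximation schemes in the plane [Das and Mathieu 2015] and in doubling metrics [Jayaprakash and Salavatipour 2021]. On the exact side, Mai [2026] solves the routing problem with arbitrary costs and demands in $2^n$ times polynomial time.

Section 2 collects the exchange operations that let us treat trees and routes together, and Section 3 previews the argument. Section 4 proves the packing property, and Section 5 derives Theorem 1.1. Section 6 proves Theorem 1.2 and shows that identical demands are essential. Section 7 proves Theorem 1.3.

## 2 Preliminary Results

### 2.1 Notation

The depot is vertex $0$, and $r(v)=c(0,v)$. A solution is a forest on $V$ together with depot edges. Each *component* $C$ is a tree with at most $K$ vertices and $\kappa$ depot edges. In the tree problem $\kappa=1$. In the routing problem $\kappa=2$, and $C$ is a path with a depot edge at each end.

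Unless qualified, an edge joins two customers. The *length* $\ell(C)$ is the cost of the edges of $C$, and the *cost* $w(C)$ also includes its depot edges. A function applied to a set denotes the sum of its values. The positive lengths of edges and of components fall into $O(L)$ dyadic classes.

A *tour bound* for a set is a nonnegative, nondecreasing, concave function $\tau$ such that any $N$ points of the set, with repetitions allowed, lie on a closed tour of length at most $\tau(N)$. Concavity gives $\tau(kN)\le k\tau(N)$ for $k\ge1$. The following estimates are standard (compare Few [1955]).

**Lemma 2.1** *A ball of radius $R$ has tour bound $O(RN^{1-1/d})$. A Euclidean $h\times b$ rectangle with $b\le h$ has tour bound $O(h+\sqrt{Nhb})$.*

**Proof:** Among $j\ge 2$ points of the ball, two are within distance $O(Rj^{-1/d})$. Remove one of them, build a tour recursively, and put it back next to the other. Summing over $j\le N$ gives the first bound.

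For the second, cover the rectangle by $O(h/b)$ squares of side $b$ and apply the first bound in each. Join the tours at cost $O(h)$ and use Cauchy–Schwarz. ∎

### 2.2 Exchange Operations

A vertex is *loose* if its degree, counting depot edges, is at most two. Every vertex of a route is loose. We use three operations.

- *Deletion.* Remove a loose vertex, joining its neighbors if it has two. Neither the cost nor any degree increases.
- *Insertion.* To insert $p_1,\dots,p_k$ next to a vertex $p$, replace an edge or depot edge $pu$ by the path $p\,p_1\cdots p_k\,u$. The cost grows by at most twice the length of $p\,p_1\cdots p_k$. The new vertices are loose, and the old degrees are unchanged.
- *Padding.* Insert dummy copies of a vertex next to it until its component has exactly $K$ vertices. This changes neither $\ell$ nor $w$.

Dummies remain loose in all our constructions, so they can be deleted at the end. Hence these constructions cannot reduce the cost of a padded optimal solution.

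**Lemma 2.2** (*Regrouping*) *Suppose the points of $W$ lie on a closed tour of length $T$. If $K$ divides $|W|$, they can be served by components with only loose vertices at cost at most $\kappa r(W)/K+3T$. Otherwise an additional $\kappa\max_W r$ suffices.*

**Proof:** This is tour partitioning. Cut the tour into paths of $K$ points and at most one shorter path, and attach depot edges at their ends. On a path $P$ of $K$ points, each depot edge costs at most $r(P)/K+\ell(P)$. ∎

### 2.3 Slack

The *slack* of $v\in C$ is $f(v)=w(C)-\kappa r(v)$. For a padded component, its *mean slack* is $\bar f(C)=f(C)/K$. Slacks always refer to the components before any exchange.

**Lemma 2.3** *(i) Slacks are nonnegative, and the smallest subtree of $C$ containing a set $U$ has length at most $2\max_U f$. On a route, the subpath from $u$ to $u'$ has length at most $(f(u)+f(u'))/2$.*

*(ii) More than half the vertices of $C$ are loose, and some loose vertex has slack at least $\ell(C)/2$.*

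**Proof:** (i) For a route, $w(C)$ is at least $r(u)+r(u')$ plus the length of the subpath.

For a tree, the edges off the path from the depot to $v$ have total length at most $f(v)$. Choose $u,u'\in U$ whose lowest common ancestor is that of $U$. No edge of the subtree lies on both of their depot paths, so its length is at most $f(u)+f(u')$.

(ii) In a tree component with $k$ vertices, the degrees sum to $2k-1$. So fewer than $k/2$ vertices have degree three or more. In either problem the loose vertices include all leaves of $C$, and so they span $C$. Now apply (i). ∎

In particular, $\bar f(C)\ge\ell(C)/(2K)$. This is a metric counterpart of the large multistar inequality of Araque, Hall and Magnanti. For routes and the cut metric of the nucleus, their inequality says that the cost exceeds $2r(V)/K$ by at least $2/K$ times the total length.

**Lemma 2.4** *If $M$ padded components of an optimal solution lie in a set with tour bound $\tau$, then $\sum\bar f(C)\le3\tau(MK)$.*

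**Proof:** Regroup all their vertices by Lemma 2.2. ∎

### 2.4 The Number of Components

**Lemma 2.5** *An optimal solution with the fewest components has at most $2n/K+O(L)$ of them.*

**Proof:** Consider the components with at most $K/2$ vertices. Two such routes can be merged at no extra cost.

For two such trees, let $u,v$ be their vertices adjacent to the depot, with $r(u)\le r(v)$. Replacing $0v$ by $uv$ is feasible, so $r(v)<c(u,v)\le2r(v)$. Hence, with one exception, the values $r(v)$ fall into $O(L)$ dyadic classes. Those with $r(v)\in[s,2s)$ have mutual distances between $s$ and $4s$, so there are $O(1)$ of them. ∎

Except in Section 6, we fix such an optimal solution.

## 3 The Role of the Capacity: an Introduction

This section is informal. Consider $M$ clusters of $K-1$ coincident customers, and $M$ single customers lying a distance $R$ closer to the depot, all in a ball of radius $O(R)$. A natural solution picks up one single customer on the way to each cluster. It has $M$ long edges in one place.

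There is a competing solution. Remove the single customers, leaving one vacancy in each component. Pass vacancies between neighboring clusters until about $M/K$ components are empty, and use those components to serve the single customers. Each of them now stops a distance $R$ earlier, so the saving is about $RM/K$. The extra travel is about $RM^{1-1/d}$, the length of a tour through $M$ points. Thus the first solution can be optimal only if $M$ is at most about $K^d$.

Section 4 proves this bound for components of any shape. Moving vacancies one at a time would be too expensive, so we move them in batches of doubling size, as in a knockout tournament. Section 6 shows that $K^d$ long edges can indeed coexist and can carry independent choices.

In the Euclidean plane, such long edges must point almost directly away from the depot. Section 7 exploits this by separating along thin sectors instead of balls.

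## 4 A Packing Property for Components

**Lemma 4.1** (*Refilling*) *Let $g$ be a power of two dividing $M$. Consider $M$ components with $K-j$ vertices each, lying in a set with tour bound $\tau$. Suppose each has $jg$ loose vertices on a closed tour of length at most $\eta$. Then we can divide the components into groups of $g$ and move vertices within groups so that:*

*(i) in each group, a component of largest initial cost (the winner) is left with $K-jg$ of its own vertices, and every other component has $K$ vertices;*

*(ii) the total cost of the non-winners grows by $O\big((\tau(M)+\eta M/g)\log 2g\big)$.*

**Proof:** In each component, number the given vertices $p_0,\dots,p_{jg-1}$ along their tour so that, for every $k$, the path $p_0\cdots p_k$ has length at most $\eta k/(jg)$. To find the starting point, subtract the mean from the edge lengths and start where the partial sum is largest. Call $p_0$ the *anchor*. Order the components along a tour of length at most $\tau(M)$ through the anchors.

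We play rounds $i=0,\dots,\log_2g-1$. At the start of round $i$ there are $M/2^i$ active components. Each has given away $p_1,\dots,p_{j(2^i-1)}$ and received nothing, so it has $j2^i$ vacancies.

Pair consecutive active components. In each pair, the one of larger initial cost deletes its next $j2^i$ numbered vertices. The other inserts them next to its anchor, becomes full, and retires.

The insertion costs at most twice the distance between the two anchors, plus $2\eta\,2^{i+1}/g$. There are $M/2^{i+1}$ pairs, so the round costs $O(\tau(M)+\eta M/g)$. ∎

**Proposition 4.2** (*Exchange inequality*) *Let $g$ be a power of two dividing $M$, and suppose $K/16<jg\le K/8$. Consider $M$ padded components of the optimal solution with $\bar f\le\eta$, lying in a set with tour bound $\tau$. In each, let $A_C$ be a set of $j$ loose vertices whose deletion saves $D_C$. Then*
$$\sum_C\Big(D_C+\frac{f(A_C)}K\Big)=O\Big(\Big(\tau(Mj)+\frac{\eta Mj}K\Big)\log K\Big).\tag{4.1}$$

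**Proof:** Delete the sets $A_C$, leaving components of cost $w'(C)=w(C)-D_C$. More than $K/2$ vertices of $C$ were loose, at most $K/4$ had slack above $4\eta$, and $j\le K/8$. So at least $jg$ loose vertices of slack at most $4\eta$ remain. By Lemma 2.3 they lie on a tour of length at most $16\eta$. Apply Lemma 4.1.

Now discard the winners. Let $W$ consist of their remaining vertices and all the sets $A_C$. Each group contributes exactly $K$ points, so $|W|=KM/g\le16Mj$.

Consider a group with winner $Z$. A remaining vertex of $Z$ satisfies $\kappa r(v)\le w'(Z)$. A vertex $v\in A_C$ from this group satisfies
$$\kappa r(v)=w'(C)+D_C-f(v)\le w'(Z)+D_C-f(v).$$
Hence
$$\frac{\kappa r(W)}K\le\sum_Zw'(Z)+\sum_C\frac{jD_C-f(A_C)}K .$$

Regroup $W$ by Lemma 2.2. The total cost of the solution has changed by at most
$$-\sum_C\Big(\Big(1-\frac jK\Big)D_C+\frac{f(A_C)}K\Big)+O\Big(\Big(\tau(Mj)+\frac{\eta M}g\Big)\log K\Big).$$
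By optimality this quantity is nonnegative, which gives (4.1). ∎

**Proposition 4.3** (*Packing*) *Suppose $M>K/2$ components of the optimal solution, each of length at least $\lambda>0$, lie in a set with tour bound $\tau$. Then $\lambda M=O(K\tau(M)\log2K)$. In particular, for $\lambda\le R$, a ball of radius $R$ contains $\tilde O((KR/\lambda)^d)$ components of length at least $\lambda$.*

**Proof:** Pad the components. If $K<16$, the first claim follows from Lemma 2.4 and $\bar f\ge\lambda/(2K)$.

Otherwise take $j=1$ and a power of two $g\in(K/16,K/8]$. By Lemma 2.4, at least half the components have $\bar f\le\eta=6K\tau(M)/M$. Keep at least $M/4$ of these, in a number divisible by $g$. Let $A_C$ consist of one loose vertex of slack at least $\lambda/2$, and apply (4.1).

The second claim follows from Lemma 2.1. ∎

## 5 Separators and the Algorithm

### 5.1 Edges near a Ball

For a family $\mathcal A$ of components of the optimal solution, let
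$$\Phi_{\mathcal A}(z,s)=\sum_e\min\{1,\ c(e)/s\},$$
where $e$ ranges over the edges of $\mathcal A$ with an end in $B(z,s)$. We omit the subscript when $\mathcal A$ contains all components. The next proof adapts the patching argument for tours (see Arora [1998]).

**Proposition 5.1** *If $\mathcal A$ has $\rho$ components and $N$ customers, then $\Phi_{\mathcal A}(z,s)=O(N^{1-1/d}+L\rho)$ for all $z$ and $s$.*

**Proof (Long edges):** Fix a component and $t\ge s$. Its edges with length in $[t,2t)$ and an end in $B(z,s)$ lie inside $B(z,3t)$. Cover this ball by $O(1)$ balls of radius $t/5$. Orient the edges, following the route in the routing case.

Suppose two of these edges, $uv$ and $u'v'$, have their tails in a common small ball and their heads in a common small ball. In a route, replace them by $uu'$ and $vv'$. In a tree, delete $uv$ and reconnect the two pieces by $uu'$ or $vv'$. Either exchange reduces the cost. So each dyadic class has $O(1)$ such edges per component, and edges of length at least $s$ contribute $O(L\rho)$.

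**(Short edges):** Let $\Phi^*\le N$ be the supremum of $\Phi_{\mathcal A}$ over all balls. For a uniformly random $t\in[2s,3s]$, the expected number of edges of $\mathcal A$ leaving $B=B(z,t)$ is at most $3\Phi^*$. Fix a $t$ meeting this bound. The short edges that we must count lie inside $B$.

For a component $C$ meeting $B$, let $P_C$ be its vertices in $B$ that are incident to a depot edge or to an edge leaving $B$. Then $P_C\neq\emptyset$ and $\sum|P_C|\le3\Phi^*+2\rho$.

Remove the edges of $C$ inside $B$ and its vertices in $B\setminus P_C$. Add a path through $P_C$ of length $O(s|P_C|^{1-1/d})$, which restores connectivity. For a tree, take a spanning tree of the result. For a route, every odd-degree vertex lies in $P_C$, so we can double some edges of the new path and shortcut an Euler tour.

Next, put all the removed vertices on one tour of length $O(sN^{1-1/d})$. Cut it into segments whose sizes equal the numbers of vertices lost by the components. Insert each segment next to a vertex of the corresponding $P_C$.

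The result is feasible, so the removed edges cost no more than we added. By Hölder's inequality, their total length is
$$s\cdot O\big(N^{1-1/d}+\rho+\rho^{1/d}(\Phi^*)^{1-1/d}\big).$$
Adding the long edges and taking the supremum over $z$ and $s$ gives
$$\Phi^*=O\big(N^{1-1/d}+L\rho+\rho^{1/d}(\Phi^*)^{1-1/d}\big),$$
and the claim follows. ∎

**Proposition 5.2** *For all $z$ and $s$, $\Phi(z,s)=\tilde O(\sigma)$.*

**Proof:** Put $m=n/K$ and $\mu=\min\{m,Km^{1-1/d}\}$, so that $\sigma=n^{1-1/d}+\mu$. By Lemma 2.5 there are $\tilde O(m)$ components. Consider those that meet $B(z,s)$ and have length in one dyadic class $[\lambda,2\lambda)$.

If $\lambda\le s$, they lie in $B(z,3s)$. By Proposition 4.3 their number is
$$\tilde O\big(\min\{m,(Ks/\lambda)^d\}\big)=\tilde O\big(\min\{m,\ m^{1-1/d}Ks/\lambda\}\big).$$
Each contributes at most $2\lambda/s$, for a total of $\tilde O(\mu)$.

If $\lambda>s$, they lie in $B(z,3\lambda)$, so their number is $\tilde O(\min\{m,K^d\})=\tilde O(\mu)$. By Proposition 5.1 they contribute $\tilde O(\sigma)$. There are $O(L)$ classes. ∎

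### 5.2 Dynamic Programming

We turn this bound into separators by the random-radius argument of Har-Peled [2011]. A set $F$ *$\theta$-splits* $U$ if $\theta|U|\le|F\cap U|\le|U|/2$.

**Lemma 5.3** *Let $c'$ be a pseudometric on $V$ in which every ball of radius $2s$ is covered by $A$ balls of radius $s/2$. Define $\Phi'$ as $\Phi$, with $c'$ in place of $c$. Let $0<\theta\le1/(2A)$ and $|U|\ge2$. Among the $c'$-balls containing at least $\theta|U|$ points of $U$, take one of smallest radius $s$, with center $z$.*

*(i) If $s>0$, some concentric ball $\theta$-splits $U$ and is left by at most $2\Phi'(z,2s)$ edges.*

*(ii) If $s=0$ and $c'$ is a metric, then $\{z\}$ $\theta$-splits $U$.*

**Proof:** In case (i), minimality shows that the ball of radius $2s$ holds fewer than $A\theta|U|\le|U|/2$ points of $U$. A uniformly random radius in $[s,2s]$ cuts an edge $e$ with probability at most $\min\{1,c'(e)/s\}$, and only if $e$ has an end in that ball. Case (ii) is immediate. ∎

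**Proposition 5.4** *Let $\mathcal F$ be a given family of $n^{O(1)}$ subsets of $V$. Suppose every $U$ with $|U|\ge2$ is $\theta$-split by a member of $\mathcal F$ that is left by at most $\Lambda\ge1$ edges of the fixed optimal solution. Then the problem can be solved in time $2^{O(\Lambda\theta^{-1}\log^2n)}$.*

**Proof:** Splitting $V$ recursively into singletons takes $k=O(\theta^{-1}\log n)$ levels. Call an intersection of at most $k$ members of $\mathcal F$ or their complements a *piece*. There are $n^{O(k)}$ pieces. Every set in the recursion is a piece and is left by at most $k\Lambda$ edges.

A *partial solution* on a piece $X$ consists of a forest on $X$, depot edges at its vertices, and a set $J$ of at most $k\Lambda$ edges leaving $X$. We require the following:

- each tree has at most $K$ vertices and at most $\kappa$ depot edges;
- each tree not touched by $J$ has exactly $\kappa$ depot edges;
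- for routing, each vertex has degree two, counting $J$ and depot edges.

Its cost excludes $J$. Its *signature* records $J$, the partition of $J$ according to the trees it touches, and the numbers of vertices and depot edges in those trees. There are $n^{O(k\Lambda)}$ signatures.

Partial solutions on two disjoint pieces can be joined if they list the same edges between those pieces. Their signatures determine whether the union is a partial solution, what its signature is, and what cost is added. Process the pieces by increasing size, starting with singletons. Try all joins, and keep the cheapest result for each signature.

By induction along the recursion, the entry for each restriction of the optimal solution costs no more than that restriction. The entry for $V$ is therefore optimal. ∎

**Proof of Theorem 1.1:** Let $\mathcal F$ be the family of the at most $n^2$ balls. Apply Lemma 5.3 with $c'=c$, and then Propositions 5.2 and 5.4. In case (ii) of the lemma, the number of edges at $z$ equals $\Phi(z,s)$ for small $s$, so it too is $\tilde O(\sigma)$. Finally, the two terms in the minimum defining $\sigma$ coincide at $K=n^{1/(d+1)}$. ∎

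## 6 Lower Bounds

### 6.1 An Orientation Problem

An *orientation instance* is a graph $H$ with edge weights $q_e$ and vertex targets $t_v$ in $\{1,2,3,4\}$, where $\sum q_e=\sum t_v$. It is *solvable* if the edges can be directed so that each vertex $v$ receives weight exactly $t_v$. Gadgets like the following are familiar from graph balancing [Ebenlendr, Krčál and Sgall 2008].

**Lemma 6.1** *A 3-SAT formula with $N$ clauses reduces in polynomial time to an orientation instance with $\Theta(N)$ vertices and edges and maximum degree at most five.*

**Proof:** Give each occurrence of a variable its own copy. Tie the copies together by a cycle of clauses $\bar x_i\vee x_{i+1}\vee x_{i+1}$. Then replace each clause $l_1\vee l_2\vee l_3$ by the exactly-one-true constraints
$$(\bar l_1,u_1,u_2),\qquad(l_2,u_2,u_3),\qquad(\bar l_3,u_3,u_4),$$
with new variables $u_i$. This standard step preserves satisfiability, and each variable now occurs at most four times.

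For a variable with $k$ occurrences, create vertices $x$ and $\bar x$ with target $k$, joined by an edge of weight $k$. For a constraint $S$, create vertices $S^+$ and $S^-$ with targets 1 and 2. For each literal $l$ of $S$, add edges $lS^+$ and $\bar lS^-$ of weight one. The weights and the targets both sum to nine times the number of constraints.

Call the head of the edge $x\bar x$ true. The targets force all other edges to point away from the true literal and toward the false one. Then $S^+$ counts the true literals of $S$, and $S^-$ counts the false ones. ∎

Subdividing an edge of weight $q$ by a vertex of target $q$ preserves solvability.

### 6.2 From Orientations to Trees and Routes

Given $H$, $K$ and $m\ge|E(H)|$, we create *sites* holding coincident customers.

- Each vertex $v$ has a *low* site with $t_v$ customers.
- Each edge $e$ has a *high* site with $K-q_e-(\kappa-1)$ customers. It is *linked* to the sites of its two ends.
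- For routing, each edge also has a private low site with one customer, linked only to that edge.
- Further high sites, with $K$ customers and no links, bring the number of high sites to $m$.

There are $n=Km$ customers. We need an integer metric on the sites and an integer $R\ge 8$ such that:

(a) distinct sites are at distance at least 8;

(b) a low site and a high site are at distance at least $R$, with equality exactly when they are linked;

(c) $R<K-4$.

Choose an integer $r_0$ larger than $mR$ and than the diameter. Put $r=r_0$ on low sites and $r=r_0+R$ on high sites. The triangle inequality still holds.

**Lemma 6.2** *There is a solution of cost at most $\kappa m(r_0+R)$ if and only if $H$ is solvable.*

**Proof (Sufficiency):** For each edge $e$, go from the depot through $q_e$ customers at the head of $e$ to all customers at the site of $e$. For routing, return through the private site. Serve each remaining high site by itself.

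**(Necessity):** Since $r_0>mR$, the solution has exactly $m$ components, all of them full. A component with a high customer costs at least $\kappa(r_0+R)$. A component with none visits at least $K/4$ sites, so its length is at least $2K-8>\kappa R$, and it costs strictly more. Hence every component contains a high customer $v$ and costs exactly $\kappa r(v)$.

Apart from edges of length zero, such a component consists of $\kappa$ shortest paths from the depot to $v$. By (a) and (b), each path visits no other high site and at most one low site, which must be linked to the site of $v$. There are $m$ high sites, so each component serves one of them entirely.

For routing, the private customer occupies one of the two paths. In both problems, therefore, the component of $e$ takes $q_e$ customers from a single end of $e$. Directing $e$ toward that end solves $H$. ∎

To separate coincident customers, add $|i-j|/(4n^2)$ to the distance between vertices $i,j\in\{0,\dots,n\}$. This changes the cost of any solution by at most $1/2$, so the answer is still determined. Geometrically, it corresponds to shifting vertex $i$ by $i/(4n^2)$ along one axis. In both constructions below, the resulting spread is polynomial.

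### 6.3 Placing the Sites

**Proof of Theorem 1.2 (Factor $1+\varepsilon$):** Take $m=|E(H)|=\Theta(N)$, and assume $\varepsilon<1$. Place the low sites on a lattice of spacing $\lceil8/\varepsilon\rceil$, inside a cube of diameter $O(m^{1/d}/\varepsilon)$. Choose $R=\Theta(m^{1/d})$ so that this diameter is at most $\varepsilon R$. Place the high sites in the translate of the cube by $R$ along the first axis, and set $K=R+5$.

Within each cube, use Euclidean distances rounded up. Between the cubes, use $R$ for linked pairs and $R+1$ for all others. This is a metric satisfying (a)–(c). With the depot on the first axis, at distance $r_0$ behind the low cube, all costs are within a factor $1+O(\varepsilon)$ of Euclidean distances.

Here $K=\Theta(n^{1/(d+1)})$ and $\sigma=\Theta(N)$. An algorithm with running time $2^{O(\sigma^{1-\delta})}$ would therefore contradict the hypothesis.

**(General $\beta$):** Put $p=\lfloor K/16\rfloor$ and $b=\lceil m^{1/d}/p\rceil$. When $K=\Theta(n^\beta)$ and $\beta\le1/d$, we have $m/b=\Theta(\sigma)$. Choose such $K$ and $m$ with $m/b=\Theta(N)$ and $N\le\gamma m/b$, where $\gamma$ is a sufficiently small constant.

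We lay out $H$ on the grid of *cells* $\{1,\dots,b\}^d$, using random intermediate destinations as in Valiant and Brebner [1981]. Distribute the vertices evenly over the cells with first coordinate 1, at most $T=O(1+N/b^{d-1})$ per cell. For each edge, choose a cell uniformly at random. Walk to it from both ends, correcting coordinates $1,\dots,d$ in that order.

A given grid line in direction $i$ can be used by $O(Tb^{i-1})$ of these walks, each with probability at most $b^{-(i-1)}$. So the number $X_z$ of edges routed through a cell $z$ has mean $O(T)$. By independence, $\mathbb E\sum_z2^{X_z}\le b^de^{O(T)}$. The method of conditional expectations now finds walks with $X_z=O(T+\log b)$ for all $z$.

Subdivide each edge along its walk, and assign each new edge to the cell of one of its ends. The subdivided graph has $O(Nb)\le m$ edges. Each cell receives $O(\gamma p^d+\log n)\le p^d$ sites, once $n$ is large.

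Place the low sites of cell $z$ in $4pz+\{0,\dots,p-1\}^d$. Place its high sites in the translate of this cube by $2p$ along the first axis. The additional high sites fit because $b^dp^d\ge m$. In the maximum norm, low and high sites are more than $p$ apart, and linked sites are at most $7p$ apart.

Give linked pairs weight $R=8p$, give every other pair $u,v$ weight $8\|u-v\|_\infty$, and take shortest-path distances. These satisfy (a)–(c) and lie between $\|u-v\|_\infty$ and $8\|u-v\|_\infty$. Placing the depot at distance $\Theta(r_0)$ from all sites keeps the distortion bounded. Again $\sigma=\Theta(N)$, which proves the theorem. ∎

Araque, Hall and Magnanti proposed nonidentical demands as the next case to study. Theorem 1.1 does not extend to them.

**Proposition 6.3** *Assume the Satisfiability Hypothesis, and fix $\delta,\varepsilon>0$. With unsplittable integer demands, neither problem can be solved in time $2^{O(n^{1-\delta})}$. This holds even for capacity 11, polynomial spread, and metrics within a factor $1+\varepsilon$ of planar Euclidean distances.*

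**Proof:** Use the first placement above with $d=2$ and $K=11$. Merge the customers at each high site into one customer, whose demand is then at least 6. Now $n=\Theta(N)$. Condition (c) served only to show that every component has a high customer. That now holds because no two high customers fit in one component. ∎

## 7 Routing in the Euclidean Plane

We now assume the hypotheses of Theorem 1.3, with the depot at the origin. Put $\alpha=n^{1/17}$. Theorem 1.1 already gives the result unless
$$\alpha^5\le K\le\alpha^6,$$
so we assume these bounds and that $n$ is large. We write $\angle(uv)$ for the angle between $u$ and $v$ at the depot.

An *$(h,b)$-strip* is a set with tour bound $O(h+\sqrt{Nhb})$. By Proposition 4.3, for $\lambda\le h$, the number of routes of length at least $\lambda$ in such a strip is
$$\tilde O\big(Kh/\lambda+K^2hb/\lambda^2\big).\tag{7.1}$$

### 7.1 Sideways Length

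The *top* of a route is a fixed customer on it farthest from the depot. Consider an edge $uv$, where $u$ is nearer to the top along the route and $v$ is its *outer* end. Define its *waste* and its *sideways length* by
$$\omega(uv)=c(uv)-r(u)+r(v),\qquad y(uv)=\sqrt{c(uv)\,\omega(uv)}.$$
Then $y\le\sqrt2\,c$. The law of cosines gives
$$4r(u)r(v)\sin^2\tfrac12\angle(uv)=c(uv)^2-(r(u)-r(v))^2\le2y(uv)^2.\tag{7.2}$$

**Lemma 7.1** *A route $C$ lies within distance $\sqrt2\,y(C)$ of the ray from the depot through its top.*

**Proof:** Follow an edge $uv$ away from the top. If $r(v)>r(u)$, then $c(uv)\le y(uv)$. Otherwise scale $u$ down to radius $r(v)$, which does not increase its distance from the ray. By (7.2), the scaled point is within $\sqrt2\,y(uv)$ of $v$. In both cases the distance from the ray grows by at most $\sqrt2\,y(uv)$. ∎

**Proposition 7.2** *Suppose $M$ routes of the optimal solution, each of length at most $h$, lie in an $(h,b)$-strip with $b\ge h/K$. Then*
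$$\sum y(C)=\tilde O\big(Kh+\sqrt{MKhb}\big).$$

**Proof:** Pad the routes. The *depth* of a vertex is its distance from the top along the route. By Lemma 2.3, depth is at most slack. The depth of an edge is that of its outer end.

Put $t_C=\gamma\bar f(C)\log K$ for a sufficiently large constant $\gamma$. The edges of $C$ of depth at most $2t_C$ have sideways length $O(t_C)$. By Lemma 2.4, these amounts sum to $\tilde O(h+\sqrt{MKhb})$.

Every other edge of $C$ has depth in $(t,2t]$ for a power of two $t$ with $t_C\le t<\ell(C)$. Since $t_C\ge\ell(C)/(2K)$, only $O(L)$ values of $t$ occur. Fix one, and consider the routes that have such edges.

Let $A'_C$ be the set of vertices of $C$ deeper than $t$. Then $|A'_C|\le K\bar f(C)/t\le K/(\gamma\log K)$. Deleting $A'_C$ saves exactly the total waste $\omega_C$ of the edges deeper than $t$, because the differences of $r$ telescope. The edges of depth in $(t,2t]$ have total length at most $4t$. By Cauchy–Schwarz, their sideways length is at most $2\sqrt{t\omega_C}$.

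Classify these routes by the power of two $j$ with $j/2<|A'_C|\le j$, and fix a class. Choose $g$ as in Proposition 4.2. Set aside fewer than $g$ routes so that $g$ divides the number $M'$ of those remaining. The routes set aside contribute $O(Kt)=O(Kh)$.

Enlarge each $A'_C$ to a set $A_C$ of $j$ vertices. Apply (4.1) with $\eta=t/(\gamma\log K)$, writing $N=M'j$:
$$\sum\omega_C+\frac{Nt}{2K}=O\Big(\big(h+\sqrt{Nhb}\big)\log K+\frac{Nt}{\gamma K}\Big).$$
For large $\gamma$, the last term is absorbed by the left side. Maximizing over $N$ then gives
$$\sum\omega_C=\tilde O(h+Khb/t)=\tilde O(Khb/t).$$
Hence $\sum\sqrt{t\omega_C}=\tilde O(\sqrt{MKhb})$. Now sum over $j$ and $t$. ∎

### 7.2 Routes that Approach the Depot

A route passing close to the depot can change direction at little cost, so Lemma 7.1 does not confine it well. We count these routes separately.

**Proposition 7.3** *Only $\tilde O(K^{5/3})$ routes $C$ of the optimal solution contain a customer with $r\le\ell(C)K^{-1/6}$.*

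**Proof:** Consider $M$ such routes in one dyadic length class, scaled to $[1,2]$. All their vertices have $r\le4$. We may assume $M\ge K^{5/3}$. Pad the routes. By Lemma 2.4, a number $M_1\ge M/2$ of them have $\bar f\le\eta=O(K^{-1/3})$, and we work only with those.

Delete one customer near the depot from each. By Lemma 2.2, new routes serve these customers at cost $O(K^{-1/6}(M/K+\sqrt M))$. We now collect the vacancies in two stages.

*First stage.* Let $j=\lceil K^{1/3}\rceil$. At the start of round $i=1,\dots,j-1$ there are $M_i$ active routes with $i$ vacancies each. Mark one end vertex of each route, and sort the marks by polar angle. Form groups of $i+1$ consecutive routes, and retire the at most $i$ routes left over.

In each group, take the route whose mark is farthest from the depot. It appends the other $i$ marks in order of decreasing radius, becomes full, and retires. Appending $v$ after $u$ costs
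$$c(uv)-r(u)+r(v)\le4\angle(uv).$$
The angular widths of the groups sum to at most $2\pi$, so the round costs $O(i)$.

The whole stage costs $O(K^{2/3})$. Moreover $iM_i-i^2\le(i+1)M_{i+1}\le iM_i$, so $M_j=\Theta(M/j)$.

*Second stage.* Choose a power of two $g$ with $K/16<jg\le K/8$. Retire fewer than $g$ routes so that $g$ divides the number still active. Each active route retains at least $K/8$ vertices of slack at most $4\eta$, so Lemma 4.1 applies. At cost $O((\sqrt{M/j}+\eta M/K)\log K)$, it produces $\Theta(M/K)$ winners, each with fewer than $15K/16$ vertices.

Discard the winners, and regroup the set $W$ of their remaining vertices. In terms of their original costs $w(Z)\ge1$, we have $2r(W)/K\le\frac{15}{16}\sum w(Z)$. So this step saves $\Omega(M/K)$, less $O(1+T)$, where $T$ is the length of a tour through $W$.

To bound $T$, put $t=1/\log K$. In each winner, the vertices of slack at most $t$ lie on a tour of length $O(t)$, and there are at most $K\eta/t$ other vertices. Take one tour through all these other vertices and one point of each small tour, and splice the small tours into it. This gives
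$$T=O\big(tM/K+\sqrt{M\eta/t+M/K}\big).$$

Since $K^{2/3}\le K^{-1/6}\sqrt M$, optimality implies
$$M/K\le o(M/K)+O\big(K^{-1/6}\sqrt M\log K\big).$$
Hence $M=O(K^{5/3}\log^2K)$. ∎

### 7.3 Sector Separators

For a point $z\ne0$ of the plane, define the sector
$$Q(z,s,a)=\{v:\ |\ln r(v)-\ln r(z)|\le s,\ \ \angle(vz)\le a\}.$$

**Proposition 7.4** *Let $0<s\le1$ and $s/\alpha\le a\le s$. With sums taken over the edges $uv$ of the optimal solution that have an end in $Q=Q(z,s,a)$:*

*(i) $\sum\min\{1,\angle(uv)/a\}=\tilde O(\alpha^{11})$;*

*(ii) if $a=s/\alpha$, then also $\sum\min\{1,|\ln r(u)-\ln r(v)|/s\}=\tilde O(\alpha^{11})$.*

**Proof:** Put $h_0=s\,r(z)$ and $b_0=a\,r(z)\ge h_0/\alpha$. The sector has diameter $O(h_0)$ and is covered by $O(\alpha)$ discs of radius $b_0$. The terms in (i) are $O(\min\{1,c(uv)/b_0\})$, and those in (ii) are $O(\min\{1,c(uv)/h_0\})$. We may assume that $Q$ holds at least two customers. Each dyadic classification below then has $O(L)$ classes.

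**(Classification):** Call a route *ordinary* if it meets $Q$ and all its vertices have $r>\ell(C)/\alpha$. Since $\alpha\ge K^{1/6}$, Proposition 7.3 shows that only $\tilde O(\alpha^{10})$ other routes meet $Q$.

Let $h_i=2^ih_0$. An ordinary route has *class* $i$ if $i\ge0$ is the least index with $\ell(C)\le h_i$. Nonempty classes have $h_i=O(\alpha r(z))$. For $b\ge b_0$, let $\mathcal C_i(b)$ be the set of routes of class $i$ with $y(C)\le b$. We claim that
$$\mathcal C_i(b)\text{ lies in an }\big(h_i,\ b(1+h_i/r(z))\big)\text{-strip}.\tag{7.3}$$

These routes lie within distance $O(h_i)$ of $z$. By Lemma 7.1, each lies within $O(b)$ of a ray. Because the route meets $Q$, that ray makes an angle $O(b/r(z))$ with the ray through $z$. So every vertex is within $O(b(1+h_i/r(z)))$ of the line through $0$ and $z$. Lemma 2.1 now gives (7.3).

For $i\ge1$, (7.1) and (7.3) give $|\mathcal C_i(b)|=\tilde O(K+\alpha K^2b/h_i)$. It follows that
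$$y(\mathcal C_i(b))=\tilde O(\alpha K^{3/2}b)=\tilde O(\alpha^{10}b).\tag{7.4}$$
Indeed, if $b\le h_i/\sqrt K$, multiply the number of routes by $b$. Otherwise apply Proposition 7.2 to an $(h_i,\alpha b)$-strip.

For $i=0$, Proposition 7.2 shows that any $M$ routes of $\mathcal C_0(b)$ have total sideways length
$$\tilde O\big(Kh_0+\sqrt{MKh_0b}\big).\tag{7.5}$$

**(Wide routes):** Consider ordinary routes with $b/2<y(C)\le b$, where $b=2b_0,4b_0,\dots$. By (7.4), each class $i\ge1$ contains $\tilde O(\alpha^{10})$ of them. By (7.5), class 0 contains $\tilde O(Kh_0/b)=\tilde O(\alpha K)$.

Together with the non-ordinary routes, this gives $\rho=\tilde O(\alpha^{10})$ routes. Apply Proposition 5.1 to them on each of the $O(\alpha)$ discs. They contribute $\tilde O(\alpha(\rho+\sqrt{\rho K}))=\tilde O(\alpha^{11})$ to either sum.

**(Narrow routes):** The families $\mathcal C_i(b_0)$ remain. The radii on an ordinary route differ by a factor of at most $1+\alpha$. So (7.2) gives $\angle(uv)/a=O(\sqrt\alpha\,y(uv)/b_0)$ for its edges with an end in $Q$. By (7.4), (7.5) and Lemma 2.5, their contribution to (i) is
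$$\sqrt\alpha\cdot\tilde O\big(\alpha^{10}+\alpha K+\sqrt{n\alpha}\big)=\tilde O(\alpha^{11}).$$

For (ii) we have $b_0=h_0/\alpha$. By (7.1), the number of routes in $\mathcal C_0(b_0)$ with length in $[\lambda,2\lambda)$ is
$$\tilde O\big(\min\{n/K,\ Kh_0/\lambda+K^2h_0^2/(\alpha\lambda^2)\}\big).$$
Each contributes $O(\lambda/h_0)$, for a total of $\tilde O(K+\sqrt{nK/\alpha})=\tilde O(\alpha^{11})$.

For $i\ge1$, (7.1) and (7.3) give
$$|\mathcal C_i(b_0)|=\tilde O\big(K+K^2(b_0/h_i+a)\big)=\tilde O(K+K^2/\alpha)=\tilde O(\alpha^{11}).$$
Proposition 5.1, applied on a ball of radius $O(h_0)$, bounds their contribution by $\tilde O(\sqrt n+\alpha^{11})$. ∎

**Proof of Theorem 1.3:** Let $\mathcal F$ consist of the $O(n^4)$ customer sets cut out by an interval of radii and an interval of angles. It contains all balls of the two pseudometrics
$$c_1(u,v)=\angle(uv),\qquad c_2(u,v)=\max\{|\ln r(u)-\ln r(v)|,\ \alpha\angle(uv)\}.$$
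Both satisfy the covering hypothesis of Lemma 5.3 with an absolute constant $A$. The values $\ln r(v)$ lie in an interval of length $O(L)$.

Given $U$, apply Lemma 5.3 to $c_1$ with $\theta=1/(2A)$, obtaining a radius $s$. If $s\ge1/(2\alpha)$, the $c_1$-ball of radius $2s$ is covered by $O(L)$ sectors $Q(z,1,\min\{2s,1\})$. Proposition 7.4(i) then gives a split that cuts $\tilde O(\alpha^{11})$ edges.

If $s<1/(2\alpha)$, the $c_1$-ball of radius $s$ is covered by $O(L)$ $c_2$-balls of radius $1/2$. One of them holds a fraction $\theta'=\Omega(1/L)$ of $U$, where we may take $\theta'\le\theta$. Apply Lemma 5.3 to $c_2$ and $\theta'$, obtaining a radius $s'\le1/2$. If $s'=0$, the split cuts at most two edges. Otherwise the ball of radius $2s'$ is $Q(z,2s',2s'/\alpha)$, and the two parts of Proposition 7.4 bound the cut by $\tilde O(\alpha^{11})$.

Proposition 5.4 completes the proof. ∎

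## 8 Concluding remarks

Our results are asymptotic, and the hidden logarithmic factors make the dynamic program impractical. The structural bounds may be of more direct use. Proposition 5.2 is a family of linear inequalities in the edge variables that some optimal solution satisfies, although other feasible solutions may violate them. Versions with good constants could complement the facets of Araque, Hall and Magnanti in a branch-and-cut code.

Several questions remain. We have no lower bound matching Theorem 1.3, and the true exponent for Euclidean routing in the plane may be $1/2$, as for the TSP. That theorem does not cover trees, since the proof of Proposition 7.3 deletes vertices adjacent to the depot, and in a tree these need not be loose. Theorem 1.2 does not address capacities much larger than $n^{1/d}$. Finally, we have not determined how much of the dependence on the spread is necessary.

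## References

Altinkemer, K., and B. Gavish. 1988. Heuristics with constant error guarantees for the design of tree networks. *Management Sci.* 34:331–341.

Araque, J. R., L. A. Hall, and T. L. Magnanti. 1990. Capacitated trees, capacitated routing, and associated polyhedra. Working Paper OR 232-90, Operations Research Center, MIT.

Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45:753–782.

Das, A., and C. Mathieu. 2015. A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. *Algorithmica* 73:115–142.

de Berg, M., H. L. Bodlaender, S. Kisfaludi-Bak, and S. Kolay. 2018. An ETH-tight exact algorithm for Euclidean TSP. arXiv:1807.06933.

Ebenlendr, T., M. Krčál, and J. Sgall. 2008. Graph balancing: a special case of scheduling unrelated parallel machines. *Proc. 19th SODA*.

Few, L. 1955. The shortest path and the shortest road through $n$ points. *Mathematika* 2:141–144.

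Haimovich, M., and A. H. G. Rinnooy Kan. 1985. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* 10:527–542.

Har-Peled, S. 2011. A simple proof of the existence of a planar separator. arXiv:1105.0103.

Hwang, R. Z., R. C. Chang, and R. C. T. Lee. 1993. The searching over separators strategy to solve some NP-hard problems in subexponential time. *Algorithmica* 9:398–423.

Jayaprakash, A., and M. R. Salavatipour. 2021. Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. arXiv:2106.15034.

Kann, V. 1992. On the approximability of NP-complete optimization problems. Ph.D. Thesis, Royal Institute of Technology (Stockholm).

Mai, T. 2026. Exact capacitated vehicle routing in base-two exponential time. arXiv:2611.40742.

Marx, D., and A. Sidiropoulos. 2014. The limited blessing of low dimensionality. *Proc. 30th Symposium on Computational Geometry*.

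Sidiropoulos, A., and V. Sridhar. 2017. Algorithmic interpretations of fractal dimension. arXiv:1703.09324.

Smith, W. D., and N. C. Wormald. 1998. Geometric separator theorems and applications. *Proc. 39th FOCS*.

Stearns, R. E., and H. B. Hunt III. 1990. Power indices and easier hard problems. *Math. Systems Theory* 23:209–225.

Valiant, L. G., and G. J. Brebner. 1981. Universal schemes for parallel communication. *Proc. 13th STOC*.
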